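# Pushing the Parameter Out of Definable Sample Performances through Osgood Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Push-out and generalized likelihood ratio (GLR) methods start from a change of variables that removes the parameter from a discontinuous sample performance. We ask whether such a change of variables exists. We show that it does, near all but finitely many values of a scalar parameter, for every finite-valued performance on a compact support that is definable in an o-minimal structure. This covers performances computed from finitely many uniform inputs by a bounded number of arithmetic operations, exponentials, logarithms and comparisons. A smooth or even Lipschitz change of variables need not exist. Ours is the flow of a vector field with an Osgood modulus of continuity bounded by $r\log^{1+\epsilon}(1/r)$ near zero. The flow preserves the support, so for positive, continuously differentiable densities the GLR estimator is unbiased without a surface integral and has finite moments of all orders. Bounded definable performances with infinitely many values are handled with one extra uniform input. The proof establishes existence and does not give an algorithm.

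## 1 INTRODUCTION

Let $X$ be an input random vector with density $f(x,\theta)$ on a fixed support $\Omega\subset\mathbb R^n$, and let $\psi(X,\theta)$ be a sample performance that is discontinuous in a scalar $\theta\in\Theta$. The push-out likelihood ratio (LR) method (Rubinstein 1992) and the generalized LR (GLR) method (Peng et al. 2018) estimate the derivative of its mean by first writing
$$\psi(x,\theta)=\varphi(g(x,\theta)),\tag{1}$$
with $\varphi$ free of $\theta$. Let $J_g$ be the Jacobian matrix of $g$ in $x$, and put
$$s=J_g^{-1}\partial_\theta g,\qquad d=-\operatorname{div}(fs)/f,\qquad l=\partial_\theta\log f.$$
For smooth invertible $g$, and under further regularity conditions, Ren and Fu (2024) use the Leibniz integral rule to obtain
$$\frac{d}{d\theta}\mathbb E(\psi(X,\theta))=\mathbb E\big(\psi\,(d+l)\big)+\int_{\partial\Omega}\psi\, f\,s^T\vec n\,dS,\tag{2}$$
where $\vec n$ is the outward normal. The first term can be estimated from one run, while the surface integral may require more.

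In this line of work, which includes Puchhammer and L'Ecuyer (2022) and Ren et al. (2025), the analyst supplies the change of variables. The opening example of Ren and Fu (2024) has two push-outs, only one of which produces a boundary term. This suggests a prior question. *Given only $\psi$, does a push-out exist, and can it be chosen to make the surface integral zero?*

Two toy examples show what can go wrong. First take $\psi=\mathbf 1\{x_1x_2(x_1-x_2)(x_1-\theta x_2)>0\}$ on $[-1,1]^2$, with $\theta>1$. The derivative of a diffeomorphism preserves the cross-ratio of four concurrent lines, and here the cross-ratio moves with $\theta$. Hence (1) is impossible with a $C^1$ diffeomorphism (Whitney 1965).

Next, generate two exponential clocks $T_i=-\log X_i$ from independent uniforms, and consider the race
$$\psi=\mathbf 1\{T_2\ge\theta T_1\}=\mathbf 1\{X_2\le X_1^\theta\},\qquad\theta>1.\tag{3}$$
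This event has a cusp of order $\theta$ at the origin. The order is a bi-Lipschitz invariant, so not even a bi-Lipschitz map of the square removes $\theta$. This obstruction is usually credited to Parusiński.

In tame geometry, (1) is called a trivialization, and the following is known.

- In every o-minimal structure, a trivializing homeomorphism exists off finitely many parameters (Hardt 1980; van den Dries 1998), but it comes with no bound on the weight $d$.
- Verdier stratifications also exist in this generality (Loi 1998). They control a vector field only relative to points of lower strata.
- Lipschitz trivializations exist for complex analytic sets (Mostowski 1985), for subanalytic sets (Parusiński 1994), and in polynomially bounded structures (Nguyen and Valette 2016; Halupczok and Yin 2018; Valette 2021). These settings exclude the exponential function, and by (3) the conclusion fails once it is allowed.

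An alternative is to avoid (1) and add a correction for each discontinuity surface. Lakshtanov (2026) does this for smooth, pairwise transversal surfaces, at the cost of replaying the model.

We prove that in every o-minimal structure, off finitely many parameters, a trivialization is generated by a vector field with an Osgood modulus of continuity. To our knowledge this is the first such extension of Lipschitz triviality beyond polynomially bounded structures. It needs no smoothness or transversality of the discontinuity set, and it is strong enough to give (2) with no surface term.

Section 2 states the existence theorem and the resulting estimator. Section 3 constructs the vector field. Section 4 returns to (3) and shows that no iterated-logarithm Osgood modulus suffices for all models. Section 5 concludes, and the proofs are in the Appendix.

## 2 PUSHING THE PARAMETER OUT ALONG A FLOW

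A *structure* on the real field is a collection of subsets of the spaces $\mathbb R^k$, called *definable*, that contains the semialgebraic sets and is closed under Boolean operations, products and projections. It is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. A function is definable if its graph is. We use $C^1$ cell decomposition, definable choice, dimension theory, the monotonicity theorem, and the uniform bound on the number of connected components in a definable family. All are in van den Dries (1998).

We fix an o-minimal structure that contains $\exp$ and is generated by countably many sets, with arbitrary real constants allowed. Since $\exp$ can be adjoined to any o-minimal structure (Speissegger 1999), every o-minimally definable model lies in a structure of this kind. One example is generated by $\exp$ and the normal distribution function (Wilkie 1996; Speissegger 1999). It contains, for instance, the number of long waits among a fixed number of customers in a queue with exponential, Weibull or lognormal inputs, written as a function of the underlying uniforms.

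Our setting is as follows.

- $\Omega\subset\mathbb R^n$ is compact and definable, with nonempty interior, and $\Theta$ is a bounded open interval.
- $\psi:\Omega\times\Theta\to\mathbb R$ is definable and takes finitely many values.
- The density $f$ is the restriction of a positive $C^1$ function on a neighborhood of $\Omega\times\Theta$. It need not be definable.

Extend $\psi$ to $\mathbb R^n\times\Theta$ by one new value outside $\Omega$. Let $\Sigma$ be the set of points $z=(x,\theta)$ near which this extension is not constant, and let $\Sigma_\theta$ be its section at $\theta$. Then $\Sigma$ is definable, is closed in $\mathbb R^n\times\Theta$, and satisfies $\partial\Omega\times\Theta\subset\Sigma\subset\Omega\times\Theta$. Throughout, $|\cdot|$ is the maximum norm and $C$ is a constant that may change from line to line.

**Definition 1** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *Osgood* if $\int_0^1dr/\omega(r)=\infty$. A map $s$ is *$\omega$-continuous* if it is bounded and $|s(z)-s(z')|\le C\omega(|z-z'|)$ for all $z,z'$.

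By the uniqueness theorem of Osgood (1898), an $\omega$-continuous field with $\omega$ Osgood generates a flow of homeomorphisms.

**Definition 2** Let $\omega$ be Osgood and let $I\subset\Theta$ be a compact interval of positive length. An *$\omega$-push-out* of $\psi$ on $I$ is an $\omega$-continuous field $s:\mathbb R^n\times I\to\mathbb R^n$ such that the extended function $\psi(x(\theta),\theta)$ is constant along every solution of $x'(\theta)=-s(x(\theta),\theta)$.

Fix $\theta_0\in I$, and let $g(x,\theta)$ be the position at time $\theta_0$ of the solution that passes through $x$ at time $\theta$. Then $g(\cdot,\theta)$ is a homeomorphism of $\Omega$ onto itself, and (1) holds with $\varphi=\psi(\cdot,\theta_0)$.

Fix $\epsilon\in(0,1]$. Let $\omega_*(r)=r\log^{1+\epsilon}(1/r)$ for $r\le e^{-2}$, and let $\omega_*$ be constant for $r\ge e^{-2}$. This is a modulus, and it is not Osgood.

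**Theorem 1** There is an Osgood modulus $\omega\le\omega_*$, depending only on the structure and on $\epsilon$, with the following property. For every $\Omega,\Theta,\psi$ as above there is a finite set $\mathcal E\subset\Theta$ such that $\psi$ has an $\omega$-push-out $s$ on every compact interval $I\subset\Theta\setminus\mathcal E$ of positive length. It can be chosen so that, for all $\theta\in I$:

(i) $\Sigma_\theta$ has measure zero, $s$ and $g$ are smooth off $\Sigma$, and $g(\cdot,\theta)$ is a diffeomorphism of $\Omega\setminus\Sigma_\theta$ onto $\Omega\setminus\Sigma_{\theta_0}$, with $s=J_g^{-1}\partial_\theta g$ there.

(ii) For all $u\ge0$, with $C$ independent of $\theta\in I$,
$$\operatorname{vol}\{x\in\Omega\setminus\Sigma_\theta:|\nabla_xs(x,\theta)|>u\}\le C\exp\big(-u^{1/(1+\epsilon)}/C\big).$$

The flow preserves $\partial\Omega$, so $s^T\vec n=0$ wherever the boundary is a $C^1$ hypersurface. Formula (2) cannot simply be quoted, because $g$ is not smooth on $\Sigma$. The next result shows that it holds nonetheless.

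**Theorem 2** Let $s$ be the field of Theorem 1, and put $w=d+l=\partial_\theta\log f-\operatorname{div}(fs)/f$ off $\Sigma$. Then $\mathbb E(\psi(X,\theta))$ is continuously differentiable on $\Theta\setminus\mathcal E$. For every $\theta\in I$ and $u\geq0$,
$$\frac{d}{d\theta}\mathbb E(\psi(X,\theta))=\mathbb E\big(\psi(X,\theta)\,w(X,\theta)\big),\qquad \mathbb P(|w(X,\theta)|>u)\le C\exp\big(-u^{1/(1+\epsilon)}/C\big),$$
with $C$ independent of $\theta\in I$.

See the Appendix for both proofs. The estimator $\psi w$ evaluates the performance once and has finite moments of all orders. The field $s$ does not depend on $f$, so one push-out serves every density on $\Omega$ that meets our assumptions. The exceptional set cannot be removed: for uniform $X$ on $[0,1]$, the mean of $\mathbf 1\{X\le\min(\theta,1/2)\}$ has a kink at $1/2$.

### Real-valued sample performances

Suppose that $\psi$ is definable with values in $[a,b]$, possibly infinitely many. Let $U$ be uniform on $[0,1]$ and independent of $X$, and set
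$$\hat\psi(x,u,\theta)=a+(b-a)\mathbf 1\{a+(b-a)u<\psi(x,\theta)\}.$$
This function is definable and two-valued on $\Omega\times[0,1]\times\Theta$, and $\mathbb E(\hat\psi(X,U,\theta)\mid X)=\psi(X,\theta)$. Apply Theorems 1 and 2 to $\hat\psi$. Outside a finite set of parameters, this gives an unbiased estimator $\hat\psi\hat w$ of $\frac{d}{d\theta}\mathbb E(\psi(X,\theta))$, with the same form of tail bound and one evaluation of $\psi$.

## 3 CONSTRUCTING THE FIELD VIA THE FINITENESS PRINCIPLE

Partition $\Sigma$ into finitely many definable $C^1$ cells, on each of which $\psi$ is constant. For $z$ in a cell $S$, the velocities that keep $z$ in its cell form the affine space
$$V(z)=\{v\in\mathbb R^n:(v,1)\in T_zS\},$$
which may be empty. We seek an $\omega$-continuous selection $v(z)\in V(z)$, and will take $s=-v$. The following finiteness principle reduces this to a problem about $2^n$ points at a time.

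**Lemma 1** (Fefferman and Shvartsman 2018, Theorem 1.1) Let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. Suppose that the restriction of $F$ to every set of at most $2^n$ points has a selection with Lipschitz constant at most $\lambda$. Then $F$ has a selection with Lipschitz constant at most $\gamma\lambda$, where $\gamma$ depends only on $n$.

Lipschitz selections have been studied in o-minimal structures by Parusiński and Rainer (2023), in connection with extension problems. We apply Lemma 1 with the metric $\omega(|z-z'|)$.

To treat a finite set of points, we let a worst configuration move definably with the parameter and use its own velocity as the selection. Differentiating along a definable curve of worst points is an idea familiar from Kurdyka (1998). It controls that velocity only when $\int_0^1dr/\omega$ is finite, whereas a flow requires the integral to diverge. We reconcile the two requirements by spreading the divergence over widely separated scales, of which any one configuration sees only boundedly many.

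For $0<\sigma<1$ let
$$h_\sigma(r)=(r+\sigma)\log(1+1/\sigma),\qquad\text{so that}\qquad\int_0^r\frac{du}{h_\sigma(u)}=\frac{\log(1+r/\sigma)}{\log(1+1/\sigma)}\le\max(1,r).\tag{4}$$
The scales come from the next lemma, a version of the standard model-theoretic construction of an indiscernible sequence.

**Lemma 2** There is a sequence $1>r_1>r_2>\cdots\to0$ with the following property. For every $M$ and every definable $D\subset\mathbb R^M$, there is $j_0$ such that either all or none of the tuples $(r_{j_1},\dots,r_{j_M})$ with $j_0\le j_1<\dots<j_M$ lie in $D$.

Define
$$\omega=\min\Big\{\omega_*,\ \inf_{j\ge1}h_{r_j}\Big\}.\tag{5}$$
This is an infimum of concave nondecreasing functions, and it lies between $\min\{\omega_*(r),r\log2\}$ and $\omega_*(r)$. Hence it is a modulus. For every $\eta>0$, (4) gives
$$\int_0^\eta\frac{dr}{\omega(r)}\ge\lim_{j\to\infty}\int_0^\eta\frac{dr}{h_{r_j}(r)}=1.$$
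A convergent integral would tend to zero with $\eta$, so $\omega$ is Osgood.

Now put $N=2^n$ and $M=N^2$. For $\boldsymbol\sigma\in(0,1)^M$ let $\omega_{\boldsymbol\sigma}=\min\{\omega_*,h_{\sigma_1},\dots,h_{\sigma_M}\}$. Unlike $\omega$, these moduli form a definable family. Call a tuple $(z_1,\dots,z_N)\in\Sigma^N$, with $z_i=(x_i,\theta_i)$ and repetitions allowed, *$(K,\boldsymbol\sigma)$-admissible* if there are $v_i\in V(z_i)$ such that
$$|v_i|\le K,\qquad|v_i-v_k|\le K\omega_{\boldsymbol\sigma}(|z_i-z_k|)\qquad\text{for all }i,k.$$
Let $B(K,\boldsymbol\sigma)$ be the set of $t\in\Theta$ for which some tuple with $\max_i|\theta_i-t|\le1/K$ is not $(K,\boldsymbol\sigma)$-admissible.

**Lemma 3** There are constants $N_0,C_0$ such that, for all $K\ge4$ and $\boldsymbol\sigma\in(0,1)^M$, the set $B(K,\boldsymbol\sigma)$ has at most $N_0$ connected components and Lebesgue measure at most $C_0/\sqrt K$.

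The uniformity in $\boldsymbol\sigma$ is what lets us pass from $\omega_{\boldsymbol\sigma}$ to $\omega$.

**Proposition 1** There is a set $\mathcal E_0\subset\Theta$ of at most $N_0$ points such that, for every compact interval $I'\subset\Theta\setminus\mathcal E_0$, the map $V$ has an $\omega$-continuous selection on $\Sigma\cap(\mathbb R^n\times I')$.

The Appendix proves Lemmas 2 and 3 and Proposition 1. Theorem 1 follows by extending this selection smoothly off $\Sigma$.

## 4 EXAMPLE

For the exponential race (3), a push-out is available in closed form:
$$g(x,\theta)=\big(x_1,x_2^{\theta_0/\theta}\big),\qquad s=\Big(0,-\frac{x_2\log x_2}{\theta}\Big),\qquad w=\frac{1+\log x_2}{\theta}.$$
The field is log-Lipschitz but not Lipschitz, and it is tangent to the boundary of the square. The weight is unbounded and has an exponential tail. Since $\int_0^a(1+\log x)\,dx=a\log a$,
$$\mathbb E(\psi w)=\int_0^1x_1^\theta\log x_1\,dx_1=-\frac1{(1+\theta)^2},$$
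which is the derivative of $\mathbb E(\psi)=1/(1+\theta)$.

One might hope that the log-Lipschitz modulus always suffices. Changing the distribution of the clocks shows that it does not. Let $\mu$ be any Osgood modulus, and put
$$G(r)=\int_r^1\frac{du}{\mu(u)},\qquad\phi_\theta(r)=G^{-1}(\theta G(r)),\qquad\phi_\theta(0)=0.$$
For the clocks $T_i=G(X_i)$, the race $\{T_2\ge\theta T_1\}$ is the event $\{X_2\le\phi_\theta(X_1)\}$.

**Proposition 2** Let $\Omega=[0,1]^2$ and $\Theta=(1,2)$. The performance $\mathbf 1\{x_2\le\phi_\theta(x_1)\}$ has no $\mu$-push-out on any interval.

See the Appendix for the proof. The performance is definable whenever $G$ is. Hence none of the moduli that behave near zero like
$$r,\qquad r\log\tfrac1r,\qquad r\log\tfrac1r\,\log\log\tfrac1r,\qquad\dots$$
can replace $\omega$ in Theorem 1, and the theorem fails for $\epsilon=0$. More generally, no Osgood modulus with definable $G$ serves all models, although the modulus (5) does.

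## 5 CONCLUSION

For finite-valued definable performances on a compact support, the change of variables assumed by push-out methods exists outside a finite set of parameters. It can be chosen to preserve the support, so the surface integral in (2) can be avoided by a suitable choice of $g$. For positive $C^1$ densities, the resulting GLR estimator is unbiased and has finite moments of all orders.

The construction uses the whole discontinuity set, and we have no effective bounds on its constants. For subanalytic models, the known Lipschitz theory gives a better modulus than ours. Computing $s$ from a simulation program, and controlling the variance as the number of inputs grows, remain open.

## APPENDIX

### Proof of Lemma 2

Because the structure is countably generated, every definable set is a section $\tilde D_p$ of one of countably many definable sets $\tilde D\subset\mathbb R^k\times\mathbb R^M$. For each $\tilde D$, fix a cell decomposition compatible with $\tilde D$ and with the hyperplanes $\{\sigma_m=0\}$, where $\sigma_1,\dots,\sigma_M$ are the last $M$ coordinates.

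Let $A_0$ be a cell of the induced decomposition of $\mathbb R^k$. For $m=1,\dots,M$, let $A_m$ be the cell immediately above $A_{m-1}\times\{0\}$:
$$A_m=\{(c,\sigma_m):c\in A_{m-1},\ 0<\sigma_m<e_m(c)\}.$$
Here $e_m$ is continuous and positive, or identically $+\infty$. The cell $A_M$ is either contained in $\tilde D$ or disjoint from it.

Each $A_0$ is a countable union of compact sets $P$. Enumerate all the resulting triples $(\tilde D,A_0,P)$ by $q=1,2,\dots$, and mark the associated objects with $q$. Put $r_0=1$, and recursively choose $0<r_j<r_{j-1}/2$ such that
$$r_j<e^q_m(p,r_{j_1},\dots,r_{j_{m-1}})$$
for all $q\le j$, $m\le M^q$, $p\in P^q$ and $q\le j_1<\dots<j_{m-1}<j$. By the earlier choices, the argument of $e_m^q$ lies in $A^q_{m-1}$. We are therefore imposing finitely many bounds, each the minimum of a positive continuous function on a compact set, so $r_j$ exists.

For $p\in P^q$, every tuple with increasing indices at least $q$ satisfies $(p,r_{j_1},\dots,r_{j_M})\in A^q_M$. Thus all or none of these tuples lie in $\tilde D_p$. ∎

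### Proof of Lemma 3

The sets $B=B(K,\boldsymbol\sigma)$ form a definable family, which gives $N_0$. By definable choice, for $t\in B$ we can select an inadmissible tuple $z_i(t)=(x_i(t),\theta_i(t))$ with $|\theta_i(t)-t|\le1/K$, definably in $(K,\boldsymbol\sigma,t)$. Put
$$H_{\boldsymbol\sigma}(r)=\int_0^r\Big(\frac1{\omega_*(u)}+\sum_{m=1}^M\frac1{h_{\sigma_m}(u)}\Big)du.$$
The integral of $1/\omega_*$ equals $\epsilon^{-1}\log^{-\epsilon}(1/r)$ for $r\le e^{-2}$ and is affine afterwards. Together with (4), this shows that $H_{\boldsymbol\sigma}(r)$ is definable in $(\boldsymbol\sigma,r)$, and that it is bounded uniformly in $\boldsymbol\sigma$ for $r\le\operatorname{diam}(\Omega\times\Theta)$. Also $H_{\boldsymbol\sigma}'\ge1/\omega_{\boldsymbol\sigma}$ on $(0,\infty)$.

Consider the following finitely many functions of $t\in B$:

- the coordinates of $x_i(t)$;
- the functions $K(\theta_i(t)-t)$;
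- the functions $H_{\boldsymbol\sigma}(|a(t)|)$, where $a$ is a coordinate of some $z_i-z_k$.

Each belongs to a definable family indexed by $(K,\boldsymbol\sigma)$ and is bounded independently of $(K,\boldsymbol\sigma)$. By the monotonicity theorem and uniform finiteness, $B$ splits into a uniformly bounded number of points and of intervals on which each function is $C^1$ and monotone. The sum $Q(t)$ of the absolute values of their derivatives therefore satisfies
$$\int_BQ(t)\,dt\le C,\tag{6}$$
with $C$ independent of $(K,\boldsymbol\sigma)$.

For all but finitely many $t\in B$, each $z_i$ is $C^1$ near $t$ and stays in one cell, and each $a$ is either nonzero at $t$ or identically zero near $t$. Take such a $t$, and suppose that $Q(t)\le\lambda:=\sqrt K/3$. Then $|a'|\le\lambda\omega_{\boldsymbol\sigma}(|a|)$ for each $a$. Since $\omega_{\boldsymbol\sigma}$ is nondecreasing, we obtain
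$$|x_i'|\le\lambda,\qquad|\theta_i'-1|\le\lambda/K\le\tfrac12,\qquad|z_i'-z_k'|\le\lambda\,\omega_{\boldsymbol\sigma}(|z_i-z_k|).$$
The vector $z_i'$ is tangent to the cell of $z_i$, so $v_i=x_i'/\theta_i'$ belongs to $V(z_i)$. Moreover $|v_i|\le2\lambda\le K$, and
$$|v_i-v_k|\le\frac{|x_i'-x_k'|}{\theta_i'}+\frac{|x_k'|\,|\theta_i'-\theta_k'|}{\theta_i'\theta_k'}\le(2\lambda+4\lambda^2)\,\omega_{\boldsymbol\sigma}(|z_i-z_k|).$$
For $K\ge4$ we have $2\lambda+4\lambda^2\le K$. The tuple would then be admissible, contrary to its choice. Thus $Q>\sqrt K/3$ almost everywhere on $B$, and (6) gives the bound on the measure. ∎

### Proof of Proposition 1

**The exceptional set.** Call $\boldsymbol\sigma=(r_{j_1},\dots,r_{j_M})$ *$j_0$-late* if $j_0\le j_1<\dots<j_M$. For fixed $t$ and $K$, the set $\{\boldsymbol\sigma:t\in B(K,\boldsymbol\sigma)\}$ is definable. By Lemma 2, for some $j_0$ it contains either all or none of the $j_0$-late tuples. Let $\mathcal E_0$ be the set of $t\in\Theta$ for which the first alternative holds for every $K\ge4$.

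Suppose that $\mathcal E_0$ contains $N_0+1$ points, with mutual distances at least $\eta>0$. Choose $K\geq4$ with $C_0/\sqrt K<\eta$, and choose $\boldsymbol\sigma$ late enough for all these points. They all lie in $B(K,\boldsymbol\sigma)$, so two of them lie in the same component. That component has length at least $\eta$, contradicting Lemma 3. Hence $\mathcal E_0$ has at most $N_0$ points.

**Local selections.** Let $t\in\Theta\setminus\mathcal E_0$. There are $K$ and $j_0$ such that $t\notin B(K,\boldsymbol\sigma)$ for every $j_0$-late $\boldsymbol\sigma$. Put
$$\omega^0=\min\Big\{\omega_*,\ \inf_{j\ge j_0}h_{r_j}\Big\}.$$
Then $\omega^0\le C\omega$, because $\omega^0$ is bounded and the finitely many omitted functions $h_{r_j}$ are bounded away from zero.

Take any $N$ points of $\Sigma$ with $|\theta_i-t|\le1/K$. They determine at most $M$ positive distances. At each distance $r$, the infimum over $j\ge j_0$ is attained, since $h_{r_j}(r)\to\infty$. Collect a minimizing index for each distance, and add further indices to form a $j_0$-late tuple $\boldsymbol\sigma$. Then $\omega_{\boldsymbol\sigma}=\omega^0$ at all these distances.

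The points are $(K,\boldsymbol\sigma)$-admissible. Hence the sets $F(z)=V(z)\cap\{|v|\le K\}$ have a selection at these points with $|v_i-v_k|\le CK\omega(|z_i-z_k|)$. In particular, each $F(z)$ is nonempty, and it is compact and convex. A modulus is subadditive, so $\omega(|z-z'|)$ is a metric. Lemma 1 now gives an $\omega$-continuous selection of $V$ on $\Sigma\cap\{|\theta-t|\le1/K\}$.

**Patching.** Cover $I'$ by the interiors of finitely many such intervals, with local selections $v_q$. Extend each $v_q$ to an $\omega$-continuous map on $\mathbb R^{n+1}$ by applying McShane's extension to each coordinate and truncating. Take a smooth partition of unity $\chi_q(\theta)$ on $I'$ subordinate to the cover, and set $v=\sum_q\chi_qv_q$. This is a selection because each $V(z)$ is convex. It is $\omega$-continuous because $\omega(r)\ge\omega(1)\min(r,1)$. ∎

### Proof of Theorem 1

The set $\Sigma$ is a finite union of boundaries of definable sets, so $\dim\Sigma\le n$. Consequently $\dim\Sigma_\theta\le n-1$ for all but finitely many $\theta$. Add these finitely many values to $\mathcal E_0$ to form $\mathcal E$. Given $I$, choose a compact interval $I'\subset\Theta\setminus\mathcal E$ whose interior contains $I$. Let $v$ be the selection of Proposition 1 on the compact set $Z=\Sigma\cap(\mathbb R^n\times I')$, and let $\delta(z)=\operatorname{dist}(z,Z)$.

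**Extension.** We use the Whitney extension (Stein 1970, Chapter VI). Off $Z$, set $v=\sum_k\zeta_k\,v(p_k)$, where $\{\zeta_k\}$ is the Whitney partition of unity and $p_k\in Z$ is nearest to the $k$th cube. The extension is bounded, and it is smooth off $Z$.

Let $p\in Z$ be nearest to $z\notin Z$. Only boundedly many $\zeta_k$ are active near $z$, and they satisfy $|p_k-p|\le C\delta(z)$ and $|\nabla\zeta_k(z)|\le C/\delta(z)$. Subtracting the constant $v(p)$ gives
$$|v(z)-v(p)|\le C\omega(\delta(z)),\qquad|\nabla v(z)|\le C\,\frac{\omega(\delta(z))}{\delta(z)}.\tag{7}$$
These bounds imply $\omega$-continuity on $\mathbb R^{n+1}$. If $|z-z'|\ge\delta(z)/2$, pass through the nearest points of $Z$. Otherwise, integrate the gradient along the segment and use that $\omega(r)/r$ is nonincreasing. Set $s=-v$. Since $\omega$ is Osgood, the equation $x'=v(x,\theta)$ has unique global solutions.

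**Invariance.** Work over the interior of $I'$. On each cell $S$, the field $(v,1)$ is continuous and tangent to $S$. Peano's theorem, applied in a chart, gives a local integral curve inside $S$ through each point, in both time directions. By uniqueness, this curve is the trajectory through that point.

For any trajectory, the set of times spent in $S$ is therefore open. The set of times spent outside $\Sigma$ is also open, because $\Sigma$ is closed. These sets partition an interval, so the trajectory stays in one cell or stays outside $\Sigma$. The extended $\psi$ is constant on each cell and locally constant outside $\Sigma$. Hence $s$ is an $\omega$-push-out on $I$.

Trajectories outside $\Sigma$ remain in the open set where $v$ is smooth, so the flow restricts to diffeomorphisms between the sets $\Omega\setminus\Sigma_\theta$. Differentiating the constant function $g(x(\theta),\theta)$ gives $\partial_\theta g=J_gs$. This proves (i).

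**Volume estimate.** We claim that, uniformly in $\theta\in I$,
$$\operatorname{vol}\{x\in\Omega:\delta(x,\theta)\le r\}\le Cr.\tag{8}$$
It suffices to treat $r<\min\{1,\operatorname{dist}(I,\partial I')\}$. If a point of $Z$ lies within $r$ of $(x,\theta)$, follow its trajectory to time $\theta$. This produces a point of $\Sigma_\theta$ within $(1+\sup|v|)r$ of $x$. It is thus enough to show that $\Sigma_\theta$ meets $O(r^{1-n})$ cubes of some grid of side $r$. We recall the classical argument (see Yomdin and Comte 2004).

Since $\Sigma_\theta$ is null, we can translate the grid so that no vertex lies in it. In a cube that meets $\Sigma_\theta$, choose a face of least dimension $k\ge1$ that meets it. The relative boundary of this face misses $\Sigma_\theta$. Its relative interior therefore contains a whole component of the intersection of $\Sigma_\theta$ with the $k$-plane spanned by the face.

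Only $O(r^{k-n})$ such planes meet $\Omega$. Each carries a uniformly bounded number of components, and each face belongs to at most $2^n$ cubes. This proves (8).

Finally, (7) and $\omega\le\omega_*$ give $|\nabla s|\le C\log^{1+\epsilon}(1/\delta)$ when $\delta\le e^{-2}$, and $|\nabla s|\le C$ otherwise. Combining this with (8) proves (ii). ∎

### Proof of Theorem 2

On $\Omega\times I$, the functions $f$, $1/f$, $\nabla f$, $\partial_\theta f$ and $s$ are bounded. Hence $|w|\le C(1+|\nabla_xs|)$, and the tail bound follows from Theorem 1(ii). In particular, all moments of $w$ are bounded on $I$.

Let $\Phi_\theta=g(\cdot,\theta)^{-1}$. For $y\in O:=\Omega\setminus\Sigma_{\theta_0}$, put
$$\tilde f(y,\theta)=f(\Phi_\theta(y),\theta)\det J_{\Phi_\theta}(y).$$
By Theorem 1(i), this is the density of $g(X,\theta)$, and it is $C^1$ in $\theta$ for each $y\in O$. Since $\partial_\theta\Phi_\theta=-s(\Phi_\theta,\theta)$, Liouville's formula gives
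$$\partial_\theta\tilde f(y,\theta)=w(\Phi_\theta(y),\theta)\,\tilde f(y,\theta).$$
Thus $\int_O|\partial_\theta\tilde f|\,dy=\mathbb E|w(X,\theta)|\le C$. Write $\alpha(\theta)=\mathbb E(\psi(X,\theta))=\int_O\varphi\tilde f\,dy$. For $a<b$ in $I$, Fubini's theorem and the change of variables $x=\Phi_\theta(y)$ yield
$$\alpha(b)-\alpha(a)=\int_a^b\!\int_O\varphi\,\partial_\theta\tilde f\,dy\,d\theta=\int_a^b\!\int_\Omega\psi wf\,dx\,d\theta.$$

Fix $\theta\in I$. The function $\psi wf$ is continuous at $(x,\theta)$ for every $x\in\Omega\setminus\Sigma_\theta$, hence for almost every $x\in\Omega$. It is also bounded in $L^2(\Omega)$, uniformly over $I$. By Vitali's convergence theorem, the inner integral is continuous in $\theta$, so $\alpha'=\mathbb E(\psi w)$ on $I$. Every point of $\Theta\setminus\mathcal E$ is interior to such an interval. ∎

### Proof of Proposition 2

Suppose that a $\mu$-push-out exists on $[a,b]$, with $a<b$. Let $T$ send positions at time $b$ to positions at time $a$. The distance $\rho(\theta)\in(0,1]$ between two distinct trajectories in $\Omega$ satisfies $|\rho'|\le C\mu(\rho)$ almost everywhere. Hence there is $K$ such that
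$$\big|G(|Tp-Tq|)-G(|p-q|)\big|\le K\qquad\text{for distinct }p,q\in\Omega.\tag{9}$$

The flow consists of homeomorphisms of the plane that preserve $\Omega$ and carry the sets $A_\theta=\{x\in\Omega:x_2\le\phi_\theta(x_1)\}$ to one another. It therefore preserves $\partial\Omega$. It also carries the graphs of $\phi_\theta$ to one another, since each graph equals $\overline{A_\theta}\cap\overline{\Omega\setminus A_\theta}$. These graphs meet $\partial\Omega$ only at $(0,0)$ and $(1,1)$, so by continuity in $\theta$ the origin is fixed. Near the origin, $A_\theta\cap\partial\Omega$ is the bottom edge of the square.

For small $r>0$, take $p=(r,0)$ and $q=(r,\phi_b(r))$. Then $Tp$ lies on the bottom edge, and $Tq=(r',\phi_a(r'))$ for some $r'>0$. Since $\phi_\theta(r)\le r$, we have $|q|=r$ and $|Tq|=r'$. Applying (9) to $q$ and the origin gives $G(r')\le G(r)+K$.

On the other hand, $|Tp-Tq|\ge\phi_a(r')$ and $G$ is decreasing, so (9) also gives
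$$aG(r')\ge G(|Tp-Tq|)\ge G(\phi_b(r))-K=bG(r)-K.$$
Hence $(b-a)G(r)\le(1+a)K$. This is impossible, because $G(r)\to\infty$ as $r\to0$. ∎

## REFERENCES

Fefferman, C., and P. Shvartsman. 2018. "Sharp Finiteness Principles for Lipschitz Selections". *Geometric and Functional Analysis* 28:1641–1705.

Halupczok, I., and Y. Yin. 2018. "Lipschitz Stratifications in Power-Bounded O-Minimal Fields". *Journal of the European Mathematical Society* 20:2717–2767.

Hardt, R. M. 1980. "Semi-Algebraic Local-Triviality in Semi-Algebraic Mappings". *American Journal of Mathematics* 102:291–302.

Kurdyka, K. 1998. "On Gradients of Functions Definable in O-Minimal Structures". *Annales de l'Institut Fourier* 48:769–783.

Lakshtanov, E. 2026. "Unbiased Monte Carlo Greeks for Discontinuous Payoffs". arXiv:2609.06137.

Loi, T. L. 1998. "Verdier and Strict Thom Stratifications in O-Minimal Structures". *Illinois Journal of Mathematics* 42:347–356.

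Mostowski, T. 1985. "Lipschitz Equisingularity". *Dissertationes Mathematicae* 243.

Nguyen, N., and G. Valette. 2016. "Lipschitz Stratifications in O-Minimal Structures". *Annales Scientifiques de l'École Normale Supérieure* 49:399–421.

Osgood, W. F. 1898. "Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung". *Monatshefte für Mathematik und Physik* 9:331–345.

Parusiński, A. 1994. "Lipschitz Stratification of Subanalytic Sets". *Annales Scientifiques de l'École Normale Supérieure* 27:661–696.

Parusiński, A., and A. Rainer. 2023. "Definable Lipschitz Selections for Affine-Set Valued Maps". arXiv preprint.

Peng, Y., M. C. Fu, J.-Q. Hu, and B. Heidergott. 2018. "A New Unbiased Stochastic Derivative Estimator for Discontinuous Sample Performances with Structural Parameters". *Operations Research* 66:487–499.

Puchhammer, F., and P. L'Ecuyer. 2022. "Likelihood Ratio Density Estimation for Simulation Models". In *2022 Winter Simulation Conference*, 109–120.

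Ren, X., and M. C. Fu. 2024. "Generalizing the Generalized Likelihood Ratio Method through a Push-Out Leibniz Integration Approach". In *2024 Winter Simulation Conference*. arXiv:2504.19366.

Ren, X., M. C. Fu, and P. L'Ecuyer. 2025. "Stochastic Derivative Estimation for Discontinuous Sample Performances: A Leibniz Integration Perspective". arXiv:2511.00006.

Rubinstein, R. Y. 1992. "Sensitivity Analysis of Discrete Event Systems by the 'Push Out' Method". *Annals of Operations Research* 39:229–250.

Speissegger, P. 1999. "The Pfaffian Closure of an O-Minimal Structure". *Journal für die reine und angewandte Mathematik* 508:189–211.

Stein, E. M. 1970. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Valette, G. 2021. "Regular Vectors and Bi-Lipschitz Trivial Stratifications in O-Minimal Structures". arXiv:2110.05759.

van den Dries, L. 1998. *Tame Topology and O-Minimal Structures*. Cambridge University Press.

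Whitney, H. 1965. "Local Properties of Analytic Varieties". In *Differential and Combinatorial Topology*, 205–244. Princeton University Press.

Wilkie, A. J. 1996. "Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function". *Journal of the American Mathematical Society* 9:1051–1094.

Yomdin, Y., and G. Comte. 2004. *Tame Geometry with Application in Smooth Analysis*. Springer.
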